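# Bargaining Between Learners: the Optimal Rate in the Coase Theorem with Hindsight Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Coase theorem predicts that parties who can bargain over an externality reach an efficient outcome. Its online versions for bandit games prescribe the algorithm of every paying party and need externalities to flow in one direction. We ask what hindsight rationality achieves on its own, assuming only that each party has external regret at most $R$ over $T$ rounds. For any number of parties and arbitrary externalities, we give a budget-balanced protocol whose welfare regret and cumulative infringement of property rights are both $O(R^{1/4}T^{3/4})$. Our main result is that, for two parties, this rate is optimal up to a logarithmic factor among all finite budget-balanced protocols repeated at every round. The lower bound holds even if the protocol ignores property rights and imposes arbitrarily large payments. Adding a broker, who has no stake and is also a no-regret learner, changes the optimal rate to $\tilde\Theta(\sqrt{RT})$.

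## 1 Introduction

An externality arises when one agent's decision changes the payoff of another. Coase (1960) argued that no regulator needs to compute the efficient decision: once rights are assigned, the parties can find it by trading. The following example will accompany our results.

**Example 1.** An upstream firm can abate its pollution at cost $c\in[0,1]$. Abatement is worth $v\in[0,1]$ to a downstream firm. It is efficient when $v\ge c$, but the upstream firm will only choose it if paid.

Scheid et al. (2024) brought this argument to parties who learn their rewards in a bandit game. With an upstream learner of regret $\tilde O(\sqrt T)$, they obtain welfare regret $\tilde O(T^{3/4})$. Their two parties play different roles. The upstream player must nearly best-respond to the offers on every time window. The downstream player runs a specific algorithm, tuned to the upstream regret bound, and exerts no externality in return. Efficiency thus rests on one party steering the other.

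> *Is hindsight rationality of all the parties enough for the Coase theorem, and what is the best rate that a bargaining protocol can guarantee?*

Our contributions are the following.

- We show that a protocol that protects property rights exactly cannot guarantee sublinear welfare regret (Theorem 1).
- With a vanishing infringement of these rights, we prove an online Coase theorem at rate $R^{1/4}T^{3/4}$. It covers any number of players, reciprocal externalities, and arbitrary no-regret algorithms on all sides (Theorem 2).
- We prove that no two-player protocol improves this rate by more than a logarithmic factor (Theorem 3). This is our main result.
- We show that with a self-interested broker the optimal rate becomes $\sqrt{RT}$, up to a logarithmic factor (Theorem 4).

## 2 Setup and Inefficiency of Absolute Property Rights

### 2.1 Bandit game

There are $n\ge2$ players, each with a set $\mathcal A$ of $K\ge2$ arms. When the profile $a\in\mathcal A^n$ is played, player $i$ receives a fresh random reward with unknown mean $\theta_i(a)$. The social welfare is $W(a)=\sum_i\theta_i(a)$, with maximum $W^\star=W(a^\star)$.

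**H1.** Rewards lie in $[0,1]$. The reward distribution of player $i$ depends only on the arms of a known set of players $\mathcal N_i\subseteq[n]$.

We assume H1 throughout and write $d=\max_iK^{|\mathcal N_i|}$. The choice $\mathcal N_i=[n]$ is allowed, so the externalities are unrestricted.

**Property rights.** The law specifies a nonempty set $\mathcal F\subseteq\mathcal A^n$ of fallback profiles, among which player 1 may choose without anyone's consent. The entitlements are
$$e_1=\max_{a\in\mathcal F}\theta_1(a),\qquad e_i=\min_{a\in\mathcal F}\theta_i(a)\quad(i\ge2).$$
A singleton $\mathcal F=\{a^0\}$ describes a fixed status quo. Letting player 1 choose his own arm gives him the entitlement of the upstream player in Scheid et al. (2024).

**Protocols.** A protocol $\Gamma$ gives each participant a finite message set $\mathcal M_i$. It maps each message profile $m$ to a finitely supported lottery over arm profiles $A$ and transfers $(\tau_i)$ with $\sum_i\tau_i=0$. The resulting utility is
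$$u_i(m)=\mathbb E[\theta_i(A)+\tau_i].$$
Negotiations with several stages are included, by taking messages to be complete plans. The participants are the players, unless we explicitly add a *broker*, who has no arm, zero reward and zero entitlement.

The same protocol is run at each round $t\in[T]$, on messages $M_t$, and produces a profile $A_t$. It may depend on $T$ and on the bound $R$ below, but not on $\theta$. All learning is therefore done by the participants.

**Players.** Our only behavioral assumption is hindsight rationality.

**H2.** For a given $R\in(0,T]$, every participant $i$ satisfies
$$\mathfrak R_i(T):=\max_{m_i\in\mathcal M_i}\mathbb E\sum_{t=1}^T\big[u_i(m_i,M_{-i,t})-u_i(M_t)\big]\le R .$$

**Welfare efficiency.** Let $\mathfrak W(\Gamma)$ be the supremum of the welfare regret $TW^\star-\mathbb E\sum_tW(A_t)$ over all instances and all plays satisfying H2.

Put $\varepsilon=R/T$. A distribution over message profiles is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if no participant gains more than $\varepsilon$ by switching to a fixed message. Under H2, the law of $M_t$ at a uniformly random round is an $\varepsilon$-CCE. Conversely, independent draws from an $\varepsilon$-CCE satisfy H2. Hence
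$$\mathfrak W(\Gamma)=T\,\sup_\theta\ \sup_{\rho\ \varepsilon\text{-CCE}}\ \mathbb E_\rho[W^\star-W(A)].\tag{1}$$

The *infringement* $\eta(\Gamma)$ is the least $\eta\ge0$ such that, in every instance, each participant has a mixed message that guarantees $e_i-\eta$ whatever the others do. The *Coase regret* is
$$\mathfrak C(\Gamma)=\max\{\mathfrak W(\Gamma),\,T\eta(\Gamma)\}.$$
Under H2, player $i$ earns at least $Te_i-T\eta(\Gamma)-R$. So when $R=o(T)$, the condition $\mathfrak C=o(T)$ gives both halves of the Coase theorem: the outcome is efficient and everyone receives their entitlement.

### 2.2 Inefficiency with absolute property rights

**Example 1 (continued).** Player 1 is upstream. One of his arms pollutes and the others abate. His reward is $c$ if he pollutes and $0$ otherwise. Player 2 receives $v$ under abatement and $0$ otherwise. Any further participant has zero reward. Our lower bounds use only these noiseless instances, which are available whenever $1\in\mathcal N_1\cap\mathcal N_2$.

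**Theorem 1.** *Consider Example 1 with $k$ participants, brokers included, and a polluting status quo. Every protocol with infringement $\eta$ satisfies*
$$\mathfrak W(\Gamma)\ge(1-k\eta)\min\Big\{T,\frac R{k\eta}\Big\}.$$
*In particular $\mathfrak W(\Gamma)\ge T$ if $\eta=0$. If $R\le T/k$, every protocol has $\mathfrak C(\Gamma)\ge\frac12\sqrt{RT/k}$.*

The cause is a deadlock: when all parties stand on their rights, none regrets it. The offer game of Scheid et al. (2024) has $\eta=0$ in this example, so their assumptions beyond H2 cannot simply be dropped.

## 3 Online Bargaining Game with No-Regret Players

### 3.1 An online Coase theorem

Fix $\delta$ with $1/\delta\in\mathbb N$, and let $\mathcal G=\delta\mathbb Z\cap[-1,1]$. A *report* of player $i$ is a table $y_i(a,a^0)\in\mathcal G$ that states how much he would pay to replace $a^0\in\mathcal F$ by $a$. It has one entry for each pair of restrictions of $a$ and $a^0$ to $\mathcal N_i$, and we fix a representative pair for each entry. Let $D$ be the largest number of entries in a report. Then $D\le d^2$, and $D\le d$ for a fixed status quo.

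> **Protocol 1: OFFER$(\delta)$**
>
> 1. Player 1 submits a profile $a$, a fallback $a^0\in\mathcal F$ and prices $p_2,\dots,p_n\in\delta\mathbb Z\cap[-2,1]$. Simultaneously, each player $i\ge2$ submits a report $y_i$.
> 2. *With probability $1-\delta$ (offer).* If $y_i(a,a^0)\ge p_i$ for all $i\ge2$, play $a$, and each such $i$ pays $p_i$ to player 1. Otherwise play $a^0$.
> 3. *With probability $\delta$ (audit).* Draw uniformly a player $i\ge2$, one of his entries $(\tilde a,\tilde a^0)$ and a price $q\in\mathcal G$. If $y_i(\tilde a,\tilde a^0)\ge q$, play $\tilde a$, and $i$ pays $q$ to player 1. Otherwise play $\tilde a^0$.

**Theorem 2.** *OFFER$(\delta)$ has infringement at most $2\delta$ and satisfies $\mathfrak W\le4n\delta T+3n^3DR/\delta^3$. For a suitable $\delta$,*
$$\mathfrak C\le11\,n^{3/2}D^{1/4}R^{1/4}T^{3/4}.$$

The result holds for every $\mathcal F$, so efficiency does not depend on how the rights are assigned.

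### 3.2 Optimality among all bilateral protocols

OFFER is a simple protocol. One might hope to improve on it with counteroffers, double auctions, side bets or large fines. For two players, none of these changes the exponent.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for all $0<R\le T$, every protocol for two players satisfies*
$$\mathfrak W(\Gamma)\ \ge\ \gamma\,\frac{R^{1/4}T^{3/4}}{\log(eT/R)},$$
*already on the instances of Example 1.*

The theorem places no condition on the infringement, the number of messages or the size of the transfers.

**Origin of the exponent.** Here is the intuition for OFFER. A protocol that loses $\delta$ per round can audit only with probability about $\delta$. The audit price falls within $\delta$ of the responder's value with probability about $\delta$, and a wrong answer there costs him about $\delta$. Understating his value by a few multiples of $\delta$, on a fraction $\delta$ of the rounds, thus costs about $\delta^4$ per round. It also lowers the proposer's hindsight benchmark by about $\delta$, and the proposer can waste that amount without regret.

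The difficulty is to find this structure in an arbitrary protocol. Appendix B shows that efficiency forces one party to have a nearly dominant message. An induction over scales then shows that this party receives almost none of the surplus. Finally, we compare that party's nearly dominant messages at many nearby values.

**Scope of the lower bound.** Theorem 3 limits what can be deduced from H2. Particular pairs of algorithms may do better, as in Scheid et al. (2024).

The common randomness used in (1) is inessential. Suppose that transfers are bounded by $B$ and that $R\ge C(1+B)\sqrt{T\log(|\mathcal M_1|+|\mathcal M_2|)}$ for a large constant $C$. Apply Hoeffding's inequality and a union bound to $T$ draws from an inefficient $(\varepsilon/2)$-CCE. This gives a deterministic play that satisfies H2 and whose welfare regret is at least its expected value minus $\sqrt T$.

### 3.3 Bargaining through a broker

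Let $\mathcal F=\{a^0\}$ and write $y_i(a)=y_i(a,a^0)$. Now all $n$ players submit reports. We index their entries by $j=(i,z)$ with $z\in\mathcal A^{\mathcal N_i}$, so there are $Q\le nd$ entries in total. Player indices are taken modulo $n$.

> **Protocol 2: BROKER$(\delta)$**
>
> 1. The players submit reports $(y_j)$, and the broker submits forecasts $(f_j)\in\mathcal G^Q$. For each $j=(i,z)$, the broker pays $(\delta/Q)|f_j-y_j|$ to player $i+1$.
> 2. *With probability $1-\delta$ (deal).* Let $\hat a$ maximize $\hat S(a)=\sum_if_i(a)$. Split $\hat S(\hat a)$ into $n$ shares $s_i\in\delta\mathbb Z$ that differ by at most $\delta$. The prices $p_i=f_i(\hat a)-s_i$ sum to zero. If $y_i(\hat a)\ge p_i$ for all $i$, play $\hat a$ and charge these prices. Otherwise play $a^0$.
> 3. *With probability $\delta$ (audit).* Draw $j=(i,z)$ uniformly. Draw an integer $l\in[-2/\delta,2/\delta]$ with probability proportional to $1/(1+|l|)$, and set $q=f_j+l\delta$. If $y_j\ge q$, play the representative of $z$, and $i$ pays $q$ to $i+1$. Otherwise play $a^0$.

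**Theorem 4.** *For a fixed status quo and a suitable $\delta$, BROKER$(\delta)$ satisfies*
$$\mathfrak C\le96\,n^{5/2}d\,\sqrt{RT\log(eT/R)}.$$

The broker has no prior information, and H2 is all that is assumed of her. She helps because a price proposed by a party with no stake can leave every player a constant share of the surplus.

### 3.4 Players' procedure

It remains to check that H2 can be achieved with bandit feedback.

**Proposition 1.** *Suppose that transfers are bounded by $B$, and that after each round participant $i$ observes the messages, the profile played and his own reward. He has a policy such that, whatever policies the others use,*
$$\mathfrak R_i(T)\le(1+2B)\sqrt{T\log|\mathcal M_i|}+4\sqrt{dT\log(2dT)}+d+2 .$$

In both protocols $B=O(n)$, and $\log|\mathcal M_i|$ is polynomial in $n$, $d$, $\log K$ and $\log(1/\delta)$. Our choices of $\delta$ satisfy $1/\delta\le T$ when $R\ge1$. Collecting the results gives the following.

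**Corollary 1.** *Consider two players, a fixed $K$, a fixed status quo and $1\in\mathcal N_1\cap\mathcal N_2$. For $1\le R\le T/3$,*
$$\inf_\Gamma\mathfrak C(\Gamma)=\begin{cases}\tilde\Theta(R^{1/4}T^{3/4})&\text{without a broker,}\\ \tilde\Theta(R^{1/2}T^{1/2})&\text{with a broker.}\end{cases}$$
*For any $n$, participants who follow Proposition 1 obtain welfare regret and cumulative infringement $\tilde O(T^{7/8})$ under OFFER and $\tilde O(T^{3/4})$ under BROKER. The hidden factors are polynomial in $n$, $d$, $\log K$ and $\log T$.*

## 4 Related work

The closest work is Scheid et al. (2024), from which we take the question and the bandit model. Scheid et al. (2025) extend it to trees, with regret $\tilde O(T^{1-1/(2h^2)})$ at depth $h$ when all players run a prescribed algorithm. Helou (2026) considers Markov decision processes. Our exponents do not depend on the network, which may contain cycles, and no algorithm is prescribed. In exchange, our protocols use multilateral contracts and a vanishing infringement, which Theorem 1 shows to be necessary.

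Kolumbus, Halpern and Tardos (2024) study payment policies chosen by the users of learning agents. Zhang et al. (2023) steer learners with a mediator's payments. In online bilateral trade (Cesa-Bianchi et al., 2021), it is the platform that learns. Hartline (2026) surveys the economics of no-regret play.

The classical obstacles to efficient trade involve private information and participation constraints (Myerson and Satterthwaite, 1983; Hagerty and Rogerson, 1987). In the Bayesian setting they can disappear when ownership is shared (Cramton, Gibbons and Klemperer, 1987). Theorem 3 uses neither a prior nor a participation constraint. Varian (1994) resolves externalities among informed agents in subgame-perfect equilibrium, and the special difficulty of two agents is familiar from Nash implementation (Moore and Repullo, 1990). Banerjee, Chen and Sun (2025) implement monotonic rules in exact correlated equilibrium, on finite type spaces and with unbalanced fines off the equilibrium path. Feldman, Lucier and Nisan (2016) and Ipsen and Skoulakis (2026) analyze learning outcomes in one fixed mechanism, the first-price auction.

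Several of our tools are borrowed. The audit is the random-price device of Becker, DeGroot and Marschak (1964), used with small probability as in virtual implementation (Abreu and Matsushima, 1992). Balancing a payment through a participant who cannot affect it is standard in that literature. Our dual certificates are of the kind studied by Nadav and Roughgarden (2010), and the record points of Appendix B come from Riesz's rising sun argument. Proposition 1 is a tabular version of the algorithm of Sessa et al. (2019).

## 5 Conclusion

Hindsight rationality is enough for the Coase theorem under arbitrary externalities, provided that property rights bend by a vanishing amount. Up to logarithms, the optimal loss per round is the fourth root of the average regret for two parties, and its square root once a broker joins them. For three or more interested parties without a broker, Theorems 1 and 2 place the optimal rate between these two, and we leave its value open. Stronger notions of regret and protocols with memory are also outside the scope of Theorem 3.

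## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $x$ be the probability of abatement and $\bar\tau_i$ the expected transfer to $i$. Give player 1 a mixed message that secures his entitlement up to $\eta$ when $c=1$. It guarantees $\bar\tau_1\ge x-\eta$. Give every other participant a message that secures his entitlement up to $\eta$ when his reward is zero. It guarantees $\bar\tau_i\ge-\eta$. At this profile, budget balance gives $x\le k\eta$.

Now take the instance $v=1$, $c=0$. Then $u_2=x+\bar\tau_2$ and $u_i=\bar\tau_i$ for $i\ne2$. Everyone earns at least $-\eta$ at the profile above. If one participant deviates, the guarantees of the others still hold, so budget balance bounds his utility by $(k-1)\eta$. No deviation therefore gains more than $k\eta$, while the welfare loss is at least $1-k\eta$.

Play this profile with probability $\min\{1,\varepsilon/(k\eta)\}$, and a mixed Nash equilibrium otherwise. The mixture is an $\varepsilon$-CCE, so (1) proves the first claim.

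For the last claim, suppose that $\varepsilon\le1/k$ and $\eta<\frac12\sqrt{\varepsilon/k}$. Then $1-k\eta\ge\frac12$ and $\min\{1,\varepsilon/(k\eta)\}\ge\sqrt{\varepsilon/k}$. ∎

Define the *truthful report*
$$y_i^\star(a,a^0)=\delta\big\lfloor(\theta_i(a)-\theta_i(a^0))/\delta\big\rfloor\in\mathcal G.$$
It accepts a price in $\delta\mathbb Z$ exactly when that price is at most the player's gain. In both protocols, a report affects its author's utility only through the acceptance of a proposal that does not depend on that report. The truthful report is therefore optimal **for all messages of the others and every realization of the protocol's lottery**. In particular, a loss incurred in an audit cannot be offset elsewhere.

**Proof of Theorem 2.** A truthful player $i\ge2$ earns at least $\theta_i(a^0)$ in the offer branch, where $a^0$ is the submitted fallback, and at least $0$ in an audit. He thus secures $\theta_i(a^0)-\delta\ge e_i-\delta$. Player 1 earns at least $-1$ in an audit. He secures $e_1-2\delta$ by submitting his best fallback as both $a$ and $a^0$, with zero prices. Hence $\eta\le2\delta$.

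Fix an $\varepsilon$-CCE. Let $a^\circ$ minimize $\sum_{i\ge2}\theta_i$ over $\mathcal F$, and let $V$ be the minimum. The truthful deviations give
$$\sum_{i\ge2}\mathbb Eu_i\ge V-(n-1)(\delta+\varepsilon).\tag{2}$$

Consider the deviation of player 1 to the profile $a^\star$, the fallback $a^\circ$ and the prices $p_i^\star=y_i^\star(a^\star,a^\circ)-\delta$. Let $E_i$ be the event that $y_i(a^\star,a^\circ)<p_i^\star$. On $E_i$ we have $p_i^\star\in\mathcal G$, and an audit of this entry at this price costs player $i$ at least $\delta$ relative to the truthful report. That audit has probability at least $\delta^2/(3(n-1)D)$, since $|\mathcal G|\le3/\delta$. Therefore
$$\mathbb P(E_i)\le3(n-1)D\varepsilon/\delta^3 .$$

If accepted, the deviation pays at least $W^\star-V-2(n-1)\delta$. It pays at least $0$ if rejected, and at least $-1$ in an audit. Since $W^\star-V\le n$,
$$\mathbb Eu_1\ge W^\star-V-2(n-1)\delta-n\sum_{i\ge2}\mathbb P(E_i)-(n+1)\delta-\varepsilon .$$
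Add (2) and use budget balance. The welfare loss is at most
$$4n\delta+3n(n-1)^2D\varepsilon/\delta^3+n\varepsilon\le4n\delta+3n^3D\varepsilon/\delta^3.$$

Finally let $\delta_0=(n^2D\varepsilon)^{1/4}$. If $\delta_0\le1$, the choice $\delta=1/\lfloor1/\delta_0\rfloor\in[\delta_0,2\delta_0]$ gives $\mathfrak C\le11n\delta_0T$. Otherwise this bound is trivial with $\delta=1$. ∎

## Appendix B. Proof of Theorem 3

Suppose that $\mathfrak W(\Gamma)\le\delta T$, where $\delta$ is smaller than a suitable absolute constant. We prove that
$$\varepsilon=O\big(\delta^4\log^4(1/\delta)\big).\tag{3}$$
All implied constants in this appendix are absolute.

The theorem follows from (3). For $\delta=\gamma\varepsilon^{1/4}/\log(e/\varepsilon)$ we have $\delta\log(1/\delta)\le\gamma(2+\log(1/\gamma))\varepsilon^{1/4}$, which contradicts (3) when $\gamma$ is small.

### B.1 Normalization

Call the downstream player the *buyer* and the upstream player the *seller*. Measure money in units of $\delta$, and put $N=1/\delta$ and $\bar\varepsilon=\varepsilon/\delta$. We must show that $\bar\varepsilon=O(N^{-3}\log^4N)$, so we may assume $\bar\varepsilon\ge N^{-3}$.

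For mixed messages $b$ of the buyer and $s$ of the seller, let $x(b,s)\in[0,1]$ be the probability of abatement and $p(b,s)$ the buyer's expected payment. Both maps are bilinear. Define
$$U_q=q\,x-p,\qquad\text{so that}\qquad U_q-U_{q'}=(q-q')\,x .$$
We use this identity throughout. A buyer of value $v$ maximizes $U_v$, and a seller of cost $c$ minimizes $U_c$. The welfare loss is $(v-c)(1-x)$ if $v\ge c$, and $(c-v)x$ otherwise. By (1):

**(E)** For every $(v,c)\in[0,N]^2$, every $\bar\varepsilon$-CCE has expected loss at most $1$.

Let $g(q)=\max_b\min_sU_q(b,s)=\min_s\max_bU_q(b,s)$ and $\phi(q)=q-g(q)$. Both functions are nondecreasing and 1-Lipschitz. We identify an interval $I=[c,v]$ with the instance $(v,c)$, and write $|I|=v-c$ and $\phi(I)=\phi(v)-\phi(c)$.

Let $(b,s)$ be a Nash equilibrium of $J=[c',v']$. Each player gets at least his security level, so $U_{v'}(b,s)\ge g(v')$ and $U_{c'}(b,s)\le g(c')$. Moreover $U_{v'}(b,s)-U_{c'}(b,s)\le|J|$. Together with (E) and the equilibrium conditions, this gives
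$$x(b,s)\ge1-\frac1{|J|},\qquad U_{v'}(\cdot,s)\le g(v')+|J|,\qquad U_{c'}(b,\cdot)\ge g(c')-|J|.\tag{4}$$

Two transformations exchange the roles of the players and preserve (E).

- *Relabeling* replaces $(x,p)$ by $(1-x,-p)$ and $(v,c)$ by $(c,v)$. Utilities change by constants, and $g$ and $\phi$ are exchanged.
- *Reflection* replaces $(x,p)$ by $(x,Nx-p)$ and $(v,c)$ by $(N-c,N-v)$. Utilities are unchanged, $g(q)$ becomes $-g(N-q)$, and a reflected interval keeps its value of $\phi$.

Put $L=N/3$ and $I_0=[L,2L]$. After relabeling if necessary, $\phi(I_0)\ge L/2$.

### B.2 Certificates

**Lemma 1.** *Let $I=[c,v]\subseteq I_0$ have length $S\ge6$. There are mixed messages $\beta,\sigma$ and weights $\lambda_{\rm b},\lambda_{\rm s}\in[1/3,1/\bar\varepsilon]$ such that, for all mixed $b,s$,*
$$S(1-x(b,s))\le1+\lambda_{\rm b}\big[U_v(\beta,s)-U_v(b,s)\big]+\lambda_{\rm s}\big[U_c(b,s)-U_c(b,\sigma)\big].\tag{5}$$

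*Proof.* Maximizing the loss over $\bar\varepsilon$-CCE is a feasible linear program, of value at most $1$ by (E). Take an optimal dual solution. Write the multipliers of the buyer's constraints as $\lambda_{\rm b}\beta$ and those of the seller's constraints as $\lambda_{\rm s}\sigma$, where $\beta$ and $\sigma$ are probability vectors.

Duality gives (5) for pure messages, with the constant $1$ improved to $1-\bar\varepsilon(\lambda_{\rm b}+\lambda_{\rm s})$. Bilinearity extends this to mixed messages. Evaluating at $(\beta,\sigma)$ shows that $\lambda_{\rm b}+\lambda_{\rm s}\le1/\bar\varepsilon$.

Now evaluate (5) at a Nash equilibrium $(b,s)$ of the instance with value $v$ and cost $c+2S\le N$. By (E), the left side is at least $S-1$. The first bracket is at most $0$. The second is at most $2S$, because $s$ minimizes $U_{c+2S}(b,\cdot)$. Thus $\lambda_{\rm s}\ge(S-2)/(2S)\ge1/3$. Reflection gives $\lambda_{\rm b}\ge1/3$. ∎

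Fix one such *certificate* for each interval. Call $I$ a *buyer interval* if $\lambda_{\rm b}\ge\lambda_{\rm s}$. Reflection maps certificates to certificates and exchanges the weights, so we may assume that $I_0$ is a buyer interval.

For a buyer interval $I=[c,v]$ of length $S$, define its *ratio* and its *rent* by
$$\mu=\lambda_{\rm s}/\lambda_{\rm b}\in[\bar\varepsilon/3,1],\qquad r=\max_bU_v(b,\sigma)-g(v).$$
Drop the nonnegative left side of (5), divide by $\lambda_{\rm b}$, and use $1/\lambda_{\rm b}\le3\mu$. For all $b,s$ we obtain
$$U_v(b,s)-U_v(\beta,s)\le\mu\big[U_c(b,s)-U_c(b,\sigma)+3\big].\tag{6}$$

Say that $(b,s)$ is *$\alpha$-stable* for $J=[c',v']$ if
$$x(b,s)\ge1-1/|J|,\qquad U_{v'}(\cdot,s)\le U_{v'}(b,s)+\alpha,\qquad U_{c'}(b,\cdot)\ge U_{c'}(b,s)-3 .$$
A Nash equilibrium of $J$ is $0$-stable. The pair $(\beta,\sigma)$ of a buyer interval is $3\mu$-stable for that interval. To see this, use (5) at $(\beta,\sigma)$, then (6) with $s=\sigma$, then (6) with $b=\beta$. By reflection, the pair of every certificate is $3$-stable for its interval.

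**Lemma 2.** *Let $I=[c,v]$ be a buyer interval of length $S$. For every $s$,*
$$r\le U_v(\beta,s)-g(v)+S(1-x(\beta,s))+6.\tag{7}$$
*Let $(b,s)$ be $\alpha$-stable for $J=[c',v']\subseteq I$, and put $h=v-v'$. Then*
$$\begin{aligned}h\big[x(b,s)-x(\beta,s)\big]-\alpha&\le U_v(b,s)-U_v(\beta,s)\\&\le\mu\big[(c'-c)(x(b,\sigma)-x(b,s))+6\big]\le\mu\big(S/|J|+6\big).\end{aligned}\tag{8}$$
*In particular, if $h>0$,*
$$1-x(\beta,s)\le\frac1{|J|}+\frac{\alpha+\mu(S/|J|+6)}h.\tag{9}$$

*Proof.* Stability of $(\beta,\sigma)$ gives
$$g(v)+r\le U_v(\beta,\sigma)+3\le U_c(\beta,\sigma)+S+3\le U_c(\beta,s)+S+6,$$
which is (7). For the first inequality in (8), write $U_v=U_{v'}+hx$ and use stability of $(b,s)$. For the second, write $U_c=U_{c'}-(c'-c)x$ in (6) and use stability again. The third inequality and (9) follow from $x(b,s)\ge1-1/|J|$. ∎

### B.3 One party has a nearly dominant message

Call an interval $I\subseteq I_0$ *contested* if $|I|\ge6$ and $\phi(I)\ge|I|/8$.

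**Lemma 3.** *A contested buyer interval $[c,v]$ of length $S$ satisfies*
$$r\le S/500+O(1),\qquad\mu=O(1/S),\qquad U_v(\beta,\cdot)\ge g(v)-O(1).$$

*Proof.* Put $w=S/1000$, and let $(b,s)$ be a Nash equilibrium of $[v-2w,v-w]$. By (9), $1-x(\beta,s)\le1007/w$. By (4),
$$U_v(\beta,s)\le U_{v-w}(\beta,s)+w\le g(v)+2w.$$
So (7) yields $r\le2w+O(1)$.

Next let $(b,s)$ be a Nash equilibrium of $[c+w,c+2w]$. The leftmost term of (8) is at least $-S/w=-1000$. Hence $w(1-x(b,\sigma))\le7+1000/\mu$. Using (4),
$$g(v)+r\ge U_{c+w}(b,\sigma)+(S-w)\,x(b,\sigma)\ge g(c)+S-2w-O(1/\mu).$$
Therefore $S/8\le\phi([c,v])\le r+2w+O(1/\mu)\le S/250+O(1/\mu)$. This proves $\mu=O(1/S)$.

Finally choose $b$ with $U_v(b,\cdot)\ge g(v)$. Then $U_c(b,s)-U_c(b,\sigma)\le U_v(b,s)-g(v)+S$ for every $s$, and (6) gives
$$U_v(\beta,s)-g(v)\ge(1-\mu)\big(U_v(b,s)-g(v)\big)-\mu(S+3)\ge-O(1).\qquad∎$$

The next lemma shows that the same party carries the larger weight across scales.

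**Lemma 4.** *There is an absolute constant $S_0$ with the following property. Let $J\subseteq I$ be contested intervals with $|J|\ge\max\{S_0,|I|/8\}$. If $I$ is a buyer interval, so is $J$.*

*Proof.* Write $I=[c,v]$, $S=|I|$ and $J=[c',v']$, and use primes for the certificate of $J$. Suppose that $J$ is not a buyer interval, and put $\mu'=\lambda'_{\rm b}/\lambda'_{\rm s}$. The reflections of Lemma 3 and of (6) give $\mu'=O(1/S)$ and
$$U_{c'}(\beta',\sigma')\ge g(c')-|J|/500-O(1),\tag{10}$$
$$U_{c'}(\beta,\sigma')-U_{c'}(\beta,\sigma)\le\mu'\big[U_{v'}(\beta',\sigma)-U_{v'}(\beta,\sigma)+3\big].$$
The last bracket is at most $S+6$, by stability of $(\beta,\sigma)$ for $I$. So the right side is at most $O(1)$. Since $x(\beta,\sigma)\ge1-1/S$, Lemma 3 now gives
$$\begin{aligned}U_v(\beta,\sigma')&\le U_{c'}(\beta,\sigma)+(v-c')+O(1)\\&\le U_v(\beta,\sigma)+O(1)\le g(v)+S/500+O(1).\end{aligned}$$

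On the other hand, apply (8) to the $3$-stable pair $(\beta',\sigma')$. With (10) and $x(\beta',\sigma')\ge1-8/S$, we get
$$U_v(\beta,\sigma')\ge U_v(\beta',\sigma')-14\ge g(c')+(v-c')-|J|/500-O(1).$$
Comparing the two bounds yields
$$|J|/8\le\phi(J)\le\phi(v)-\phi(c')\le9|J|/500+O(1).$$
This is impossible once $S_0$ is large enough. ∎

### B.4 The buyer's rent is logarithmic

Call $v\in[9L/8,2L]$ a *record* if
$$\phi(v)-\phi(q)\ge(v-q)/4\qquad\text{for all }q\in[L,v].$$

**Lemma 5.** *If $v$ is a record, then $[L,v]$ is a contested buyer interval with rent $O(\log N)$.*

*Proof.* Put $\ell_k=2^{-k}(v-L)$ and $J_k=[v-k-\ell_k,\,v-k]$. Let $k^\star\le\log_2N$ be the last index with $\ell_k\ge8\log_2N$.

The intervals $J_0=[L,v],J_1,\dots,J_{k^\star}$ are nested, because their lengths are at least $1$. They are contested, because $v$ is a record and $\phi$ is 1-Lipschitz:
$$\phi(J_k)\ge\ell_k/4-k\ge\ell_k/8 .$$
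For large $N$, Lemma 4 applies along the chain $I_0\supseteq J_0\supseteq\dots\supseteq J_{k^\star}$. All of these are therefore buyer intervals.

Let $\beta_k,\sigma_k,\mu_k,r_k$ be the data of $J_k$. Apply (9) to $J_{k+1}\subseteq J_k$ and the pair $(\beta_{k+1},\sigma_{k+1})$. Here $h=1$ and $\alpha=3\mu_{k+1}$, and both ratios are $O(1/\ell_k)$ by Lemma 3. So
$$1-x(\beta_k,\sigma_{k+1})=O(1/\ell_k).$$
Then (7) and the monotonicity of $g$ give
$$\begin{aligned}r_k&\le U_{v-k}(\beta_k,\sigma_{k+1})-g(v-k)+O(1)\\&\le U_{v-k-1}(\beta_k,\sigma_{k+1})-g(v-k-1)+O(1)\le r_{k+1}+O(1).\end{aligned}$$
Lemma 3 gives $r_{k^\star}=O(\log N)$. Summing over $k$ proves the claim. ∎

### B.5 End of the proof

By Lemmas 3 and 5, there is an absolute constant $C_0$ such that, for every record $v$, the certificate of $[L,v]$ satisfies
$$U_v(\cdot,\sigma)\le g(v)+C_0\log N,\qquad U_v(\beta,\cdot)\ge g(v)-C_0\log N.\tag{11}$$
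Put $\Delta=16C_0\log N$ and $w=L/1000$.

**Step 1: many records have comparable ratios.** The function $F(q)=\phi(q)-q/4$ is 1-Lipschitz, and $F(2L)-F(L)\ge L/4$. For each $z\in[L/8,L/4]$, the first point of $I_0$ at which $F$ reaches $F(L)+z$ is a record. Taking levels $\Delta$ apart gives at least $L/(8\Delta)$ records, at mutual distance at least $\Delta$.

Their ratios lie in $[N^{-3}/3,1]$, which is covered by $O(\log N)$ dyadic ranges. The interval $I_0$ is covered by $1000$ windows of length $w$. By pigeonhole, there are a number $\mu$ and records $v_1<\dots<v_m$ such that
$$m=\Omega(N/\log^2N),\qquad v_m-v_1\le w,\qquad\Delta_j:=v_{j+1}-v_j\ge\Delta,\qquad\mu_j\in[\mu,2\mu].$$
From now on, $\beta_j,\sigma_j,\mu_j$ are the data of $[L,v_j]$.

**Step 2: $\beta_j$ often fails to trade with $\sigma_{j+1}$.** Since $v_{j+1}$ is a record, $g(v_{j+1})-g(v_j)\le\frac34\Delta_j$. By (11),
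$$\Delta_j\,x(\beta_j,\sigma_{j+1})=U_{v_{j+1}}(\beta_j,\sigma_{j+1})-U_{v_j}(\beta_j,\sigma_{j+1})\le\tfrac34\Delta_j+2C_0\log N.$$
Hence
$$x(\beta_j,\sigma_{j+1})\le7/8.\tag{12}$$

**Step 3: every $\beta_j$ trades with one slightly cheaper seller.** Let $s^\circ$ be the seller's message in a Nash equilibrium of $[v_1-2w,v_1-w]$, and put $\xi_j=x(\beta_j,s^\circ)$. By (9),
$$1-1007/w\le\xi_j\le1.\tag{13}$$
Put $P=v_1-L\ge125w$. By (4) and (13),
$$U_L(\beta_j,s^\circ)=U_{v_1-w}(\beta_j,s^\circ)-(P-w)\xi_j\le g(v_1)-P+2w+O(1).$$
By Lemma 3, for every $s$,
$$U_L(\beta_j,s)=U_{v_j}(\beta_j,s)-(v_j-L)\,x(\beta_j,s)\ge g(v_1)-P\,x(\beta_j,s)-w-O(1).$$
So for large $N$, all $j$ and all $s$,
$$U_L(\beta_j,s^\circ)-U_L(\beta_j,s)+3\le4w-P\big(1-x(\beta_j,s)\big).\tag{14}$$

**Step 4: the trade probabilities $\xi_j$ must increase.** Apply (6) for $[L,v_{j+1}]$ at $(\beta_j,s^\circ)$. By (12), (14) and $P/8\ge15w$,
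$$U_{v_{j+1}}(\beta_j,s^\circ)-U_{v_{j+1}}(\beta_{j+1},s^\circ)\le\mu_{j+1}(4w-P/8)\le-11\mu w.$$
Apply (6) for $[L,v_j]$ at $(\beta_{j+1},s^\circ)$. By (14),
$$U_{v_j}(\beta_{j+1},s^\circ)-U_{v_j}(\beta_j,s^\circ)\le4\mu_jw\le8\mu w.$$
The payments cancel when we add these inequalities, and we are left with
$$\Delta_j(\xi_{j+1}-\xi_j)\ge3\mu w.$$
Divide by $\Delta_j$ and sum over $j$. Since $\sum_j\Delta_j\le w$, the Cauchy–Schwarz inequality and (13) give
$$\frac{1007}w\ge\xi_m-\xi_1\ge3\mu w\sum_{j=1}^{m-1}\frac1{\Delta_j}\ge3\mu(m-1)^2 .$$
Thus $\bar\varepsilon\le3\mu_1\le6\mu=O(N^{-3}\log^4N)$. This is (3), and Theorem 3 follows. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** A truthful player earns at least $\theta_i(a^0)$ in the deal branch and at least $-3$ in an audit. The broker pays at most $2\delta$. So $\eta\le4\delta$.

Let $\delta_0=2\sqrt{n\varepsilon\log(e/\varepsilon)}$. If $\delta_0>1$, the claimed bound is trivial with $\delta=1$. Otherwise take $\delta=1/\lfloor1/\delta_0\rfloor\in[\delta_0,2\delta_0]$. The normalizing constant of the audit satisfies
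$$\Lambda:=\sum_{|l|\le2/\delta}\frac1{1+|l|}\le1+2\log(3/\delta)\le4\log(e/\varepsilon),$$
and therefore $n\Lambda\varepsilon\le\delta^2$.

Fix an $\varepsilon$-CCE. Define the integers $h_j=|y_j-y_j^\star|/\delta$ and $k_j=|f_j-y_j|/\delta$. Let $\langle\cdot\rangle$ denote the average over the equilibrium and a uniform entry $j$. The broker earns $-\delta^2\langle k\rangle$, and would earn $-\delta^2\langle h\rangle$ by always forecasting $y^\star$. Hence
$$\langle k\rangle\le\langle h\rangle+\varepsilon/\delta^2\le\langle h\rangle+1.\tag{15}$$

The reports $y_j$ and $y_j^\star$ give different answers at $h_j$ prices of $\mathcal G$. The corresponding losses are at least $0,\delta,\dots,(h_j-1)\delta$. In an audit of $j$, each of these prices has probability at least $1/(\Lambda(1+h_j+k_j))$. Summing the players' gains from truthful reporting gives
$$\Big\langle\frac{h(h-1)}{1+h+k}\Big\rangle\le\frac{2n\Lambda\varepsilon}{\delta^2}\le2 .$$
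For $\zeta=1+h+k$, we have $h^2/\zeta\ge h-\zeta/4$ and $h/\zeta\le1$. So $\langle h\rangle-\frac14(1+\langle h\rangle+\langle k\rangle)\le3$. With (15), this yields $\langle h\rangle\le7$ and $\langle k\rangle\le8$.

Put $Z=\delta\sum_j(h_j+k_j)$, so that $\mathbb EZ\le15Q\delta$. For every profile $a$,
$$\big|\hat S(a)-(W(a)-W(a^0))\big|\le Z+n\delta .$$
An accepted deal therefore loses at most $2(Z+n\delta)$. If player $i$ rejects the deal, then $s_i<f_i(\hat a)-y_i(\hat a)\le Z$, and so $\hat S(\hat a)\le n(Z+\delta)$. The loss in that case is
$$W^\star-W(a^0)\le\hat S(\hat a)+Z+n\delta\le(n+1)Z+2n\delta .$$
Audits add at most $n\delta$ in expectation. The total loss is at most $15(n+1)Q\delta+3n\delta\le24n^2d\,\delta$. Using $\delta\le2\delta_0$ completes the proof. ∎

**Proof of Proposition 1.** Put $\ell=\log(2dT)$. For $z\in\mathcal A^{\mathcal N_i}$, let $n_t(z)$ be the number of rounds before $t$ whose profile restricts to $z$. Let $\hat\theta_t(z)$ be the empirical mean reward on those rounds plus $\sqrt{\ell/n_t(z)}$, truncated at $1$. Set $\hat\theta_t(z)=1$ if $n_t(z)=0$.

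Let $\hat u_t$ be $u_i$ computed with $\hat\theta_t$ in place of $\theta_i$. After round $t$, the participant knows the whole vector $\hat u_t(\cdot,M_{-i,t})$. He runs exponential weights on these gains, with private randomization.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$0\le\hat\theta_t(z)-\theta_i(z)\le\min\big\{1,2\sqrt{\ell/n_t(z)}\big\}\qquad\text{for all }t,z.$$
For a fixed message $m_i$, split the regret at round $t$ as
$$(u_i-\hat u_t)(m_i,M_{-i,t})+\big[\hat u_t(m_i,M_{-i,t})-\hat u_t(M_t)\big]+(\hat u_t-u_i)(M_t).$$

The first term is at most $1$, and it is nonpositive on the event above. Its expected sum is thus at most $1$.

For gains in $[0,1]$, exponential weights on $M$ actions has regret at most $\sqrt{(T/2)\log M}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our gains lie in $[-B,1+B]$, so the second term has expected sum at most $(1+2B)\sqrt{T\log|\mathcal M_i|}$.

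The third term has the same expectation as $(\hat\theta_t-\theta_i)(A_t)$. On the event above, the sum of these quantities is at most
$$\sum_z\Big(1+4\sqrt{\ell\,n_{T+1}(z)}\Big)\le d+4\sqrt{\ell dT}.$$
The complementary event contributes at most $1$. Adding the three bounds proves the proposition. ∎
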